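# Convergent Weighted and Probabilistic Higher-Order Pushdown Automata Are Equally Expressive at Every Order

Claude

*Autonomous unpublished manuscript*

A weighted context-free grammar with a finite partition function can be renormalized into a probabilistic one. Smith and Johnson (2007) extended this to conditional distributions, where the partition function may diverge. We settle both questions for higher-order pushdown automata (without collapse), whose second level accepts the indexed languages.

We prove that every weighted automaton of order $n\ge2$ with a finite, nonzero partition function defines exactly the distribution of a probabilistic automaton *of the same order* that halts with probability one. The new automaton has different states and transitions. For rational weights, fair coins suffice to reproduce all scores up to a common factor, although the automaton may then fail to halt.

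A conditional distribution of runs given strings is that of a probabilistic automaton of some order if and only if the total score of the strings of length $m$ is bounded by an elementary function of $m$. This condition holds for every finitely ambiguous automaton, but it can fail at order 2.

## Introduction

A generative model builds a structure by a sequence of random choices. A weighted model scores complete structures and normalizes once, at the end. Whether the second method can describe more distributions than the first depends on the memory available to the model.

For context-free grammars it cannot. Chi (1999) and Abney, McAllester, and Pereira (1999) proved this for joint distributions, and Smith and Johnson (2007) proved it for distributions of parses given sentences. These arguments compute one partition function for each nonterminal and absorb it into the rule weights. They work because there are only finitely many such numbers.

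This is no longer true of indexed grammars (Aho 1968), or of the pushdown automata of order two and above (Maslov 1976). There the correct probability of a move depends on an unbounded stack, while the automaton has only finitely many transition probabilities. It cannot simply calculate what it needs, since these automata have a decidable emptiness problem and cannot simulate Turing machines without error. Rejection sampling is also unavailable: weights may exceed one, and printed output cannot be withdrawn.

We show that the equivalence of joint distributions nevertheless holds at every order. More generally, it holds for any memory that is a pushdown of pushdowns of something else. The proof has three parts.

1. The automaton simulates a program, with a small probability of error, to propose its next move.
2. It accepts a proposal only after randomly generating, backward and forward, a complete derivation that uses the move. This makes each wrong move rare in proportion to its target probability.
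3. The program calculates the errors of its own simulation and compensates for them exactly.

We then find the exact range of Smith and Johnson's theorem in this hierarchy. Their proof shows that the total score of the strings of length $m$, if finite for every $m$, grows at most exponentially. From order 2 on it can grow arbitrarily fast, and a probabilistic equivalent exists precisely when the growth is elementary.

## 1. Weighted Automata with Storage

We use a version of Engelfriet's (1986, 1991) definitions. A *storage type* $S$ consists of a set of configurations, an initial configuration, a finite set of *instructions*, and an *observation* function on configurations with finitely many values. Instructions are total functions on configurations and include the identity. We call $S$ *computable* if the observation reached by a sequence of instructions can be computed from that sequence.

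An $S$-automaton has finitely many states, including a start state and a final state with no outgoing transitions. Each of its finitely many transitions requires a state and an observation, prints at most one symbol, applies an instruction, and enters a state. A *run* is a sequence of transitions from the start state and initial configuration to the final state.

In a *weighted* automaton $M$, every transition has a positive real weight. The score $s(\rho)$ of a run is the product of its weights, and $y(\rho)$ is the string it prints. We write

$$s_M(w)=\sum_{\rho:\,y(\rho)=w}s(\rho),\qquad Z=\sum_w s_M(w).$$

$M$ is *convergent* if $0<Z<\infty$, and it then defines the distribution $s_M/Z$. It is *probabilistic* if the weights for each state and observation sum to at most one; missing mass can be sent to a state that loops forever. A probabilistic automaton is *tight* if $Z=1$, and *fair* if all its weights are $1$ or $\frac12$.

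The storage type $P(S)$ is a pushdown of $S$-configurations. Each cell holds an $S$-configuration and a label from a finite alphabet, which the automaton may choose. Initially there is one cell, with a reserved label and the initial configuration of $S$.

- The instruction $\mathrm{push}(\gamma,\varphi)$ adds a cell labeled $\gamma$, whose configuration results from applying $\varphi$ to that of the old top cell.
- The instruction $\mathrm{pop}$ removes the top cell, unless it is the only one.
- The observation consists of the top label and the observation of the top configuration.

An automaton has *order* $n$ if its storage is $P^n(S_0)$, where $S_0$ has one configuration. Orders 0, 1, and 2 give the regular, context-free, and indexed languages. Every order $n\ge2$ has the form $P^2(S)$ with $S$ computable.

### 1.1 Automata as procedures

A configuration of $P(S)$ is determined by the string $\sigma$ of push instructions still in effect. We call this string a *stack* and write its top on the left. By enlarging the labels, we may assume that the observation reveals the top symbol of $\sigma$, or that $\sigma$ is empty. We call this observation the *view* of $\sigma$.

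We will describe $P^2(S)$-automata as recursive procedures. A procedure has finite local memory and one stack argument, passed by value. It can inspect the view, print, flip coins, and return one of finitely many values. It can call a procedure on $\sigma$, on $f\sigma$ for a symbol $f$, or on $\sigma$ without its top symbol. A call is implemented by an outer push whose label stores the caller's local memory, and a return by an outer pop. Procedures may use new *scratch symbols*, which carry the identity instruction of $S$.

A *test* is a procedure that prints nothing and returns with probability one. A *coin* is a test that uses only fair flips and returns success or failure.

### 1.2 Automata as grammars

An *indexed grammar over* $S$ rewrites *items* $X=(A,\sigma)$, where $A$ is one of finitely many nonterminals. A rule requires a nonterminal and a view. Its right side is a string of terminals and expressions $B[\psi]$, where $\psi$ is a push, a pop, or the identity. The expression $B[\psi]$ produces the child item $(B,\psi(\sigma))$. We replace pops of the empty stack by the identity. The start item has an empty stack, and its nonterminal occurs on no right side. For $S=S_0$ these are indexed grammars in the usual sense, up to normal form.

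Every weighted $P^2(S)$-automaton has an equivalent weighted grammar, by the usual triple construction. First add deterministic steps so that the automaton starts by pushing a cell and finishes by popping it. The nonterminal $\langle p,\gamma,q\rangle$ describes computations that start in state $p$ with outer top label $\gamma$ and end by popping that cell into state $q$. A transition from $p$ to $p'$ that requires label $\gamma$ and prints $a$ (possibly empty) gives the rules

$$\begin{aligned}
\langle p,\gamma,q\rangle&\to a\ \langle p',\gamma,q\rangle[\mathrm{id}]&&\text{for the identity},\\
\langle p,\gamma,p'\rangle&\to a&&\text{for pop},\\
\langle p,\gamma,q\rangle&\to a\ \langle p',\gamma',q'\rangle[\psi]\ \langle q',\gamma,q\rangle[\mathrm{id}]&&\text{for }\mathrm{push}(\gamma',\psi).
\end{aligned}$$

Each rule inherits the transition's weight and required view. After a start rule is added, complete derivations correspond bijectively to runs, with the same scores and outputs. Each rule has at most two nonterminal children.

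Write $|\tau|$ for the number of rule applications in a derivation $\tau$, and $s(\tau)$ for its score. A *context* for $X$ is a derivation from the start item that is complete except for one unexpanded leaf $X$. An item is *useful* if it occurs in a complete derivation.

Let $h(X)$ be the total score of the terminal derivations from $X$, and $h_r(X)$ that of those beginning with rule $r$. Every context $\kappa$ for $X$ satisfies

$$s(\kappa)\,h(X)\le Z. \tag{1}$$

In a convergent grammar we can therefore define, for useful $X$,

$$p(r\mid X)=h_r(X)/h(X). \tag{2}$$

These are Chi's probabilities. Their product over a complete derivation $\tau$ telescopes to $s(\tau)/Z$. However, they depend on the whole stack. The next two examples show that dependence on unbounded storage can prevent normalization.

**Example 1**

A weighted one-counter automaton can give score $2^{-m}$ to $\mathrm a^m\mathrm b^i\mathrm c^j$ when $i,j\ge1$ and $i+j=m$, and zero to other strings. No tight probabilistic one-counter automaton, even with zero tests, defines this distribution.

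In such an automaton, any configuration reached after the first b would determine how many symbols remain to be printed. Only finitely many configurations have counter zero, so the counter would stay positive until boundedly many symbols remain. Until then the state moves as a fixed finite Markov chain. Given the prefix $\mathrm a^m\mathrm b$, the probability that the first c follows exactly $\lfloor m/2\rfloor$ b's would thus be exponentially small in $m$. It should be $1/(m-1)$.

**Example 2**

An indexed grammar can push $m$ symbols while printing $\mathrm a^m$, and then pop them along a full binary tree with $2^m$ silent leaves. Giving each leaf weight $\frac12$ yields the scores $2^{-2^m}$. No tight probabilistic indexed grammar defines the resulting distribution. (In such a grammar the weights for each nonterminal and top symbol sum to at most one.)

Indeed, every such grammar with an infinite language satisfies $\Pr(|w|\ge m)\ge2^{-O(m^2)}$. To see this, note that paths in its derivations are computations of an ordinary pushdown automaton. Call an item *fertile* if some path from it reaches a rule containing a terminal. Fertility is a regular property of the stack (Bouajjani, Esparza, and Maler 1997), so the pushdown automaton can track it. From a fertile item of stack height $\ell$, a suitable path has length $O(\ell+1)$, since each necessary pop can be achieved in boundedly many steps.

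Mark a step of a path if its rule has a terminal or a fertile child off the path. Since the language is infinite, paths from the start item have unboundedly many marks. The marked paths form a context-free language, so Parikh's theorem gives one of length $O(m)$ with at least $m$ marks. Extending its fertile side branches gives a partial derivation with $O(m^2)$ rules and at least $m$ terminals. It has probability $2^{-O(m^2)}$, and by tightness it is almost surely completed.

## 2. Joint Distributions

Unlike a probabilistic grammar, an automaton can examine a copy of its stack and act on what it finds. Our main theorem says that this is enough.

**Theorem 1**

Let $S$ be any storage type and $M$ a convergent weighted $P^2(S)$-automaton.

(a) There is a tight probabilistic $P^2(S)$-automaton $M'$ with $s_{M'}(w)=s_M(w)/Z$ for every $w$. It uses fair flips and flips with one other fixed real bias.

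(b) Suppose that $S$ is computable, the weights are rational, and $c>0$ is a computable real with $cZ\le1$. Then there is a fair $P^2(S)$-automaton $M'$ with $s_{M'}(w)=c\,s_M(w)$ for every $w$. It can be constructed from $M$ and a program for $c$. If $Z$ is computable, the choice $c=1/Z$ makes it tight.

We may first make $M$ print the names of its transitions, so the theorem also applies to distributions over runs. Its proof needs three lemmas.

### 2.1 Comparing numbers

Call a function of stacks *linear* if it has the form

$$E(f_1\cdots f_m)=\alpha\,T_{f_1}\cdots T_{f_m}\,\omega$$

for integer matrices $T_f$ and integer vectors $\alpha,\omega$. Call it *positive* if all their entries are nonnegative. Examples of positive linear functions are the number $N$ of occurrences of designated symbols, the number $2^N$, and the value of the designated symbols read as digits in a fixed base.

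Linear functions are closed under sums and products, by direct sums and tensor products. Each is a difference of two positive ones, as we see by tracking positive and negative contributions separately.

**Lemma 1**

If $E$ is positive linear, a deterministic procedure can perform a given step exactly $E(\sigma)$ times, and there is a coin with success probability $2^{-E(\sigma)}$. If $E$ is linear, a test using fair flips reports the sign of $E(\sigma)\ne0$ with error probability at most $2^{-|E(\sigma)|}$.

**Proof 1**

On the empty stack, procedure $i$ performs the step $\omega_i$ times. On $f\sigma$, it calls each procedure $j$ on $\sigma$ exactly $T_f[i,j]$ times. The main procedure calls each procedure $i$ exactly $\alpha_i$ times. For the coin, let the step be a fair flip and require all heads.

For the sign test, write $E=E^+-E^-$ with both terms positive linear. Choose a tentative answer by a fair flip. Confirm "positive" with probability $2^{-E^-}$ and "negative" with probability $2^{-E^+}$, and repeat until an answer is confirmed. The odds of the two answers are $2^E:1$. ■

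### 2.2 Making exact choices

**Lemma 2**

Let $V$ be a finite set, $D$ a set of stacks, and $p(\cdot\mid\sigma)$ a distribution on $V$ for each $\sigma\in D$. Suppose that each $v\in V$ has a coin with success probability $d_v(\sigma)$, and that for some positive integer $C$ and all $\sigma\in D$,

$$d_v(\sigma)\le C\,p(v\mid\sigma),\qquad p(v\mid\sigma)>0\ \Rightarrow\ d_v(\sigma)>0. \tag{3}$$

Then there is a silent procedure that, on every $\sigma\in D$, returns $v$ with probability exactly $p(v\mid\sigma)$. It uses fair flips and flips with one other bias. If $S$ is computable and $p$ is computable on $D$, fair flips suffice and the construction is effective.

**Proof 2**

Let $N=|V|$ and $\delta=\min(1/C,\,1/(4N))$. Choose a set $O$ of positive integers from which $p$ and the view function can be computed. Such a set exists because there are only countably many stacks. Let $\phi_e(\sigma,t)\in V$ be the partial function computed by program $e$ with oracle $O$. In the computable case we omit the oracle.

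*A counter machine.* Counter machines are universal (Minsky 1967). Fix one, $U$, that takes $e$, a base-$b$ code of $\sigma$ with nonzero digits, $t$, and an accuracy parameter $k$, and simulates the computation of $\phi_e(\sigma,t)$. It answers oracle queries using flips with bias

$$\beta=\sum_{i\ge1}(1+[i\in O])\,4^{-i}.$$

Two numbers of this form that differ in their first $i$ digits are at least $\frac23 4^{-i}$ apart. An estimate of $\beta$ within $4^{-i-1}$ therefore decides whether $i\in O$. For its $j$th query, about $i$, the machine averages $16^{i+1}(3k+j+1)$ flips, using separate counters. By Hoeffding's inequality, the probability of a wrong answer is at most $2^{-3k-j}$.

Thus, if $\phi_e(\sigma,t)$ is defined, then with probability at least $1-8^{-k}$ the machine $U$ returns it within a number of steps that is polynomial in $k$ for fixed $e,\sigma,t$.

*Simulating the machine.* Above $\sigma$, write $e$, $t$, and $k$ in unary scratch symbols. Push another scratch symbol for each step of $U$, recording any increment or decrement. The value $\nu$ of any counter is then a linear function of the stack.

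If step $j\ge1$ is a zero test, decide it by applying Lemma 1 to

$$E=(2\nu-1)(3k+j).$$

The probability that any test in this simulation is decided incorrectly is at most $\sum_{j\ge1}2^{-3k-j}=8^{-k}$.

*Filtering the answer.* The procedure $\mathrm{Try}_e(\sigma,t)$ performs rounds $k=k_0,k_0+1,\ldots$ until one returns a value. Round $k$ has two phases.

1. Simulate $U$ afresh with accuracy $k$. Before each step, abandon the round with probability $2^{-k}$.
2. If the simulation proposes $v$, toss the coin for $v$ on $\sigma$ until it succeeds, and then return $v$. Before each toss, abandon the round with probability $2^{-k}$.

The coin for $v$ is reached by calls that pop the scratch symbols. Every round ends almost surely, even after a simulation error.

Suppose $\phi_e(\sigma,t)=v^*$ and $d_{v^*}(\sigma)>0$. The probability that round $k$, if started, returns $v^*$ tends to one as $k$ grows. So $\mathrm{Try}_e(\sigma,t)$ returns almost surely. Call its distribution $q_t$.

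Round $k$ makes a wrong proposal with probability at most $2\cdot8^{-k}$, and then makes at most $2^k$ tosses on average. Choosing $k_0$ large enough in terms of $\delta$ gives

$$q_t(v)\le\sum_{k\ge k_0}2\cdot4^{-k}d_v(\sigma)\le\delta\,d_v(\sigma)\qquad(v\ne v^*). \tag{4}$$

Moreover, $q_t$ can be computed from $e,\sigma,t$ and $O$ to any precision. It suffices to enumerate the procedure's finite computations until their total probability is close enough to one.

*Canceling the error.* Fix a power of $\frac12$, $\lambda\le1/(4N)$, and put $m_t=(1-\lambda)^t$. Our final procedure draws $t\ge0$ with probability $\lambda m_t$, by pushing symbols, and calls $\mathrm{Try}_e(\sigma,t)$. It remains to choose $e$.

Kleene's recursion theorem allows an oracle program to use its own index, and supplies that index effectively (Rogers 1967). Let $e$ be the following program. On input $(\sigma,t)$, approximate the numbers

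$$u_t(v)=p(v\mid\sigma)-\sum_{t'<t}\lambda m_{t'}\,q_{t'}(v),$$

where $q_{t'}$ is the distribution of $\mathrm{Try}_e(\sigma,t')$. Output the first $v$ for which $u_t(v)>m_t/(2N)$ is verified.

Fix $\sigma\in D$. We prove by induction on $t$ that $\mathrm{Try}_e(\sigma,t')$ returns almost surely for all $t'<t$, and that

$$u_t(v)\ge\delta\,d_v(\sigma)\,m_t\quad\text{for all }v,\qquad\sum_vu_t(v)=m_t. \tag{5}$$

For $t=0$ this follows from (3). Suppose it holds for $t$. The program can then approximate $u_t$, and some coordinate is at least $m_t/N$. It therefore halts with a value $v^*$. Since $p(v^*\mid\sigma)\ge u_t(v^*)>0$, we have $d_{v^*}(\sigma)>0$. Hence $\mathrm{Try}_e(\sigma,t)$ returns almost surely and satisfies (4).

For $v\ne v^*$, this gives

$$u_{t+1}(v)\ge\delta d_v(\sigma)m_t-\lambda m_t\,\delta d_v(\sigma)=\delta d_v(\sigma)m_{t+1}.$$

For $v^*$,

$$u_{t+1}(v^*)\ge m_t\left(\frac1{2N}-\lambda\right)\ge\frac{m_t}{4N}\ge\delta d_{v^*}(\sigma)m_{t+1}.$$

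The coordinates sum to $m_t-\lambda m_t=m_{t+1}$, which completes the induction.

By (5), $0\le u_t(v)\le m_t\to0$. Therefore $\sum_t\lambda m_tq_t(v)=p(v\mid\sigma)$. ■

### 2.3 Coins for the rules

To apply Lemma 2 to Chi's probabilities, we need coins satisfying (3). The probabilities may be extremely small, and for an arbitrary storage type we have no explicit lower bound on them. We obtain the coins from the grammar itself.

**Lemma 3**

Fix an indexed grammar over $S$ with rule set $R$ and at most two nonterminal children per rule, and fix $0<\theta\le1$. There are coins with success probabilities $d_r(X)$ that have the following property. For every convergent weighting and every $\epsilon>0$ such that $s(\tau)\ge\epsilon\theta^{|\tau|}$ for all complete derivations $\tau$, and for every useful item $X$,

$$\epsilon\,d_r(X)\le2Z\,p(r\mid X),\qquad p(r\mid X)>0\ \Rightarrow\ d_r(X)>0.$$

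**Proof 3**

Let $\eta\le\theta/(8|R|)$ be a power of $\frac12$. We define two silent procedures.

$\mathrm{Down}(X)$ chooses each rule with probability $\eta$, and fails with the remaining probability. It succeeds if the chosen rule applies to $X$ and $\mathrm{Down}$ succeeds on all its child items.

$\mathrm{Up}(X)$ succeeds immediately if $X$ is the start item. Otherwise it chooses each pair of a rule and a nonterminal position with probability $\eta$, and fails with the remaining probability. It then reconstructs the parent from which this rule would produce $X$ in this position. A push is undone by checking and popping the top symbol. A pop is undone by pushing the symbol named in the rule's view. Thus there is at most one candidate parent, and the procedure can check its view and the nonterminal in the chosen position. It succeeds if these checks pass, $\mathrm{Down}$ succeeds on the sibling of $X$ (if any), and $\mathrm{Up}$ succeeds on the parent.

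Each call of either procedure causes at most $4|R|\eta\le\frac12$ immediate recursive calls on average, so both return almost surely.

The coin for $r$ succeeds if $\mathrm{Up}(X)$ succeeds and $\mathrm{Down}(X)$ succeeds with first choice $r$. Hence

$$d_r(X)=\sum_\kappa\sum_\tau\eta^{|\kappa|+|\tau|},$$

where $\kappa$ ranges over the contexts for $X$, and $\tau$ over the terminal derivations from $X$ beginning with $r$. This is positive when $X$ is useful and $p(r\mid X)>0$.

The hypothesis on scores gives $\epsilon\eta^{|\kappa|+|\tau|}\le(\eta/\theta)^{|\kappa|}s(\kappa)s(\tau)$. By (1) and (2),

$$\epsilon\,d_r(X)\le\sum_\kappa(\eta/\theta)^{|\kappa|}s(\kappa)\,h(X)\,p(r\mid X)\le Z\,p(r\mid X)\sum_\kappa(\eta/\theta)^{|\kappa|}.$$

A context with $j$ rules is determined by their preorder list and the position of its hole. There are at most $(j+1)|R|^j\le(2|R|)^j$ such contexts, so the last sum is at most $\sum_j4^{-j}<2$. ■

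### 2.4 The conversion

**Proof 4 (of Theorem 1)**

Let $G$ be the grammar of $M$ from Section 1.2, and let $0<\theta\le1$ be a lower bound on its weights.

(a) Apply Lemma 3 with $\epsilon=1$. For each nonterminal $A$, apply Lemma 2 with $V=R$, with $C\ge2Z$, and with $D$ the set of stacks $\sigma$ for which $(A,\sigma)$ is useful. One oracle, and hence one bias, can serve all nonterminals.

To expand an item $X$, the automaton $M'$ uses the resulting procedure to draw a rule with probability $p(r\mid X)$. It prints the rule's terminal and expands the children from left to right. It reaches only useful items, and produces each complete derivation $\tau$ with probability $s(\tau)/Z$. These probabilities sum to one, so $M'$ is tight.

(b) Chi's probabilities need not be computable, so we split $G$ into grammars for which they are. Put $\xi_L=1-2^{-L-1}$ for $L\ge0$. Let $G_0$ be $G$ with every weight multiplied by $\xi_0$.

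For $L\ge1$, let $G_L$ generate the derivations of $G$ with one rule application distinguished. Multiply the weights of applications before it in preorder by $\xi_{L-1}$, its own weight by $\xi_L-\xi_{L-1}=2^{-L-1}$, and the weights of later applications by $\xi_L$. This needs three copies of each nonterminal, according to whether its subtree precedes, contains, or follows the distinguished application. The underlying grammar is the same for all $L\ge1$.

The copies in $G_L$ of a derivation $\tau$ have total score

$$\left(\xi_L^{|\tau|}-\xi_{L-1}^{|\tau|}\right)s(\tau).$$

Summing over $L$, with $G_0$ included, gives $s(\tau)$. In particular, the partition functions $z_L$ of these grammars sum to $Z$.

The values $h(X)$ and $h_r(X)$ at useful items of $G_L$ are uniformly computable. Search for a context $\kappa$ in $G$ for the underlying item. By (1), the derivations from $X$ with more than $j$ rules have total score at most $\xi_L^{\,j}/(c\,s(\kappa))$, and the others can be listed. So $z_L$ and Chi's probabilities for $G_L$ are uniformly computable.

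Store $L$ as scratch symbols beneath the grammar's stack, and treat that stack as empty when they are exposed. For $L\ge1$, complete derivations of $G_L$ have score at least $2^{-L-1}(\theta/2)^{|\tau|}$. Take the coins of Lemma 3 for $\theta/2$, and also require success of a coin with probability $2^{-L-1}$, supplied by Lemma 1. The resulting coins satisfy (3) with any $C\ge2/c$, for all $L$ at once. As in (a), we obtain one fair procedure that samples a derivation of $G_L$ when given $L\ge1$. Treat $G_0$ separately in the same way.

Finally, we choose $L$. Starting from $L=0$, stop with probability

$$\frac{cz_L}{1-c\sum_{j<L}z_j},$$

and otherwise increase $L$. This probability is computable and at least $cz_L$, and its complement is at least $cz_{L+1}$. For any fixed complete derivation $\tau_0$ of $G$, we have $z_L\ge2^{-L-1-|\tau_0|}s(\tau_0)$. Lemma 2 therefore implements the choice, using a coin with probability $2^{-L}$ for each outcome.

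The automaton selects $L$ with probability $cz_L$ and then samples from $G_L$. It produces each derivation $\tau$ of $G$ with probability $c\,s(\tau)$. Every step of the construction is effective. ■

**Corollary 1**

For each $n\ge2$, convergent weighted automata and tight probabilistic automata of order $n$, both with real weights, define the same distributions. This class is closed under conditioning on a regular set of positive probability. It is also closed under reweighting by a weighted finite automaton, whenever the new total is finite and positive.

**Proof 5**

Apply Theorem 1(a) with $S=P^{n-2}(S_0)$. For the closure properties, first take the product with the finite automaton. ■

**Example 3**

Let $2^{-t-2}\le p(m,t)\le\frac12$. A weighted automaton of order 2 can print $\mathrm a^m$ while pushing $m$ symbols, and then push any number $t$ of other symbols, all with weight one. By Lemma 2 it can then accept with probability $p(m,t)$, using coins with probabilities $2^{-t-2}$ and $1$ for the two outcomes. Thus

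$$s_M(\mathrm a^m)=\sum_{t\ge0}p(m,t).$$

If $p$ is computable, all weights are $1$ or $\frac12$.

This shows that part (b) of the theorem cannot always be made tight. Allow only $m\in\{0,1\}$ and set $p(m,t)=2^{-t-2}+m\,2^{-k_t-2}$, where $k_0,k_1,\ldots$ computably lists the halting set without repetition. The ratio of the two scores is not computable. A tight fair automaton of any order has computable output probabilities.

## 3. Conditional Distributions

In parsing, a run is an analysis of the string it prints. Let $Z_m$ be the total score of the strings of length $m$, and suppose that every $Z_m$ is finite. Even if $Z$ diverges, $M$ defines

$$\Pr(\rho\mid x)=s(\rho)/s_M(x)\qquad(y(\rho)=x).$$

A tight probabilistic automaton is *conditionally equivalent* to $M$ if its possible outputs are exactly the runs of $M$, written as strings of transition names, and its distribution has these conditionals.

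Put $\exp_0(m)=m$ and $\exp_{k+1}(m)=2^{\exp_k(m)}$. A sequence has *elementary growth* if it is bounded by $\exp_k$ for some fixed $k$. An automaton is *finitely ambiguous* if each string has finitely many runs.

**Theorem 2**

Let $M$ be a weighted automaton of order $n\ge2$, with at least one run and with every $Z_m$ finite.

(a) If $Z_m\le K^{m+1}$ for some constant $K$, then $M$ has a conditionally equivalent automaton of order $n$.

(b) $M$ has a conditionally equivalent automaton of some order if and only if $Z_m$ has elementary growth.

(c) If $M$ is finitely ambiguous, then $Z_m$ has elementary growth.

(d) There is such an $M$ of order 2, with weights $1$ and $\frac12$, that has no conditionally equivalent automaton of any order.

We need bounds on the lengths of runs. They follow from the familiar method of removing one pushdown level at an exponential cost in states (Engelfriet 1991).

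**Lemma 4**

Fix an order $n$ and the storage alphabets. If an automaton with $m$ states has a run, it has one of length at most $\exp_{2n}(O(m))$. If it has only finitely many runs, they all satisfy this bound.

**Proof 6**

We prove the corresponding claims for *alternating* automata. Here a transition has a finite list of successors, each a state and an instruction. A computation is a finite tree with one child for each successor. An ordinary automaton is a special case, with an empty list at its final state. We bound the least depth of a computation, and also the greatest depth when there is one.

At order 0, a repeated state on a branch permits both cutting and pumping, so both bounds are $m$.

Given an alternating $P(S)$-automaton $A$, construct an alternating $S$-automaton $A'$ with states $(q,\gamma,F)$. Such a state describes a computation from state $q$ with top label $\gamma$, cut off wherever that cell is popped. The set $F$ consists of exactly the states entered by those pops. The start state has the bottom label and $F=\emptyset$, and pops at the bottom label count as identities.

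A transition of $A'$ chooses a transition of $A$ and treats each successor as follows.

- A pop contributes its target state to $F$.
- An identity produces one child, whose guessed set contributes to $F$.
- An instruction $\mathrm{push}(\gamma',\varphi)$ produces a child with label $\gamma'$, instruction $\varphi$, and a guessed set $F'$. For each $q'\in F'$, it also produces a continuation child with state $q'$, label $\gamma$, and the identity instruction. The guessed sets of these continuations contribute to $F$.

We require $F$ to be the union of the contributions. The automaton $A'$ has $2^{O(m)}$ states.

A computation of $A'$ of depth $d$ unfolds into one of $A$, by attaching continuations at the corresponding pops. The new depth is at most $2^d-1$. It is at least $d$, because the sets are exact and so every continuation is used.

Conversely, take a computation of $A$ of depth $d$ and fix a longest branch. At each push, first convert the part that ends at the matching pops. For each pop state that remains, keep and convert one continuation, choosing the one on the fixed branch when applicable. Assign the sets $F$ from the leaves upward. At each node of the result, the remaining part of the fixed branch is divided between at most two children. We obtain a computation of $A'$ of depth at least $\log_2(d+1)$.

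Thus $A'$ has a computation if $A$ does, and has bounded depth if $A$ does. In either case, a bound $b$ for $A'$ gives the bound $2^b$ for $A$. Each level adds two exponentials. ■

**Proof 7 (of Theorem 2)**

(a) As in Smith and Johnson's proof, multiply the weight of every printing transition by $1/(2K)$. This preserves the conditionals and makes the automaton convergent. Make it print its transition names and apply Theorem 1(a).

(b) Suppose $Z_m\le\exp_k(m)$. Let $M_0$ be $M$ modified to print its transition names, and mark the transitions that originally printed a symbol.

Given $M_j$, construct $M_{j+1}$, of order two higher, as follows. It simulates $M_j$ with the same weights and outputs, pushing for each transition a symbol that carries that transition's name and instruction. The view then supplies the observation that $M_j$ needs. When $M_j$ finishes, having used $N$ marked transitions, $M_{j+1}$ performs exactly $2^N$ silent steps by Lemma 1. Only these new steps are marked. All added steps are deterministic and have weight one.

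The runs of $M_{k+1}$ correspond bijectively to those of $M$. Each run for a string of length $m$ has exactly $\exp_{k+1}(m)$ marked steps. Halving their weights preserves the conditionals and gives the partition function

$$\sum_m Z_m\,2^{-\exp_{k+1}(m)}<\infty.$$

Now apply Theorem 1(a).

Conversely, let $M'$ be conditionally equivalent to $M$, and let $s_M(x)>0$. Restricting $M$ to the output $x$ multiplies its number of states by $O(|x|+1)$. By Lemma 4, $x$ has a run $\rho$ whose length is elementarily bounded in $|x|$. By the same argument, $M'$ prints $\rho$ in a run whose length $\ell$ is elementarily bounded in $|\rho|$. If $\theta$ is the least weight of $M'$, then

$$\frac{s(\rho)}{s_M(x)}=\Pr(\rho\mid x)\ge s_{M'}(\rho)\ge\theta^\ell.$$

Hence $s_M(x)\le s(\rho)\theta^{-\ell}$. Summing over the exponentially many strings of length $m$ gives an elementary bound on $Z_m$.

(c) By Lemma 4, all runs for strings of length $m$ have length at most some elementary $b(m)$. If $W$ is the sum of the transition weights, then $Z_m\le\sum_{j\le b(m)}W^j$.

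(d) Let $H$ be a computable integer function that does not have elementary growth, such as $H(m)=\exp_m(m)$. In Example 3, put $p(m,t)=\frac12$ for $t<2H(m)$, and $p(m,t)=2^{-t-2}$ otherwise. Then $H(m)\le Z_m\le H(m)+\frac12$, and (b) applies. ■

The height of the tower in the necessity argument depends only on the two orders. Taking $H=\exp_k$ for increasing $k$ therefore shows that no fixed target order suffices in (b), even when $M$ has order 2.

## 4. Practical Implications

At a fixed order, global normalization adds no joint distributions. In particular, a higher-order pushdown generator that is conditioned on halting, restricted to a regular set, or given a fixed score for each transition can be replaced by an ordinary generator of that order, provided the resulting total is finite and positive.

Two qualifications matter when models are compared. First, the choice between a grammar and an automaton becomes significant at the indexed level. The distribution in Example 2 has a tight probabilistic automaton of order 2 but no tight probabilistic indexed grammar.

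Second, our conversion concerns expressive power only. It changes the states and transitions and introduces very long silent computations. The bias in Theorem 1(a) need not be computable. A weighted model may thus be much easier to estimate and use than its probabilistic equivalent.

## 5. Related Work

The closest results are those of Chi (1999), Abney, McAllester, and Pereira (1999), and Smith and Johnson (2007), which cover the context-free level. Agarwal and Thakkar (2026) study normalization of weighted finite automata. Icard (2020) compares the distributions of probabilistic grammar classes, including indexed grammars, and considers closure under conditioning. Olmedo et al. (2018) remove conditioning from imperative probabilistic programs, where general computation and restarting are available. Lin et al. (2021) separate globally and locally normalized sequence models under polynomial-time restrictions and complexity assumptions.

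Kobayashi, Dal Lago, and Grellois (2019) proved that almost-sure termination of probabilistic recursion schemes is undecidable at order 2. They represent an integer $m$ by a coin with probability $2^{-m}$, as we do. Li, Murawski, and Ong (2022) and Dal Lago, Fiorillo, and Pistone (2026) recover finite systems of equations by restricting how arguments are copied. Theorem 1 places no restriction on the copying of stacks.

Several of our tools are borrowed. Comparing integers by a race between coins is due to Freivalds (1981), and Condon and Lipton (1989) used such comparisons to check counter machines. Reading an oracle from a real transition parameter appears in Adleman, DeMarrais, and Huang (1997). Expressing a probability as a geometric mixture that corrects successive residuals is the method of Keane and O'Brien (1994).

What preserves the order in our construction is the combination of self-correction with the coins of Lemma 3. These bound each error by the probability of the move concerned, and they exclude impossible moves altogether.

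## 6. Conclusion

Convergent weighted and tight probabilistic pushdown automata define the same distributions at every order, although the analogous statements for one-counter automata and indexed grammars are false. For conditional distributions of runs given strings, a probabilistic equivalent exists in the hierarchy exactly when $Z_m$ has elementary growth.

We have not determined whether the order can be preserved for automata with collapse, or for the conditional distributions of all finitely ambiguous automata.
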